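# Min–max–min robust optimization and lattice reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** In min–max–min robust optimization, several solutions are prepared in advance and the best one is used once the costs are known. We ask how many solutions an efficient algorithm needs in order to be as good as the best single robust solution. For convex uncertainty and $n$ variables, the known bound is $n+1$. For the unconstrained binary problem, with polytopal uncertainty in the costs and in a constant term, we show that the answer is governed by lattice reduction. A $\gamma$-approximation for the shortest vector problem yields $2\log_2\gamma+O(\log n)$ solutions, so $O(n\log\log n/\log n)$ solutions suffice in polynomial time. Polylogarithmically many solutions suffice if and only if shortest vectors can be approximated within a quasi-polynomial factor in polynomial time. Achieving $n^{1-\varepsilon}$ solutions would solve learning with errors with subexponential modulus. The task is NP-hard for $(1-\varepsilon)\log_2 n$ solutions, but not for $(1+\varepsilon)\log_2 n$ unless NP = coNP. In contrast, for shortest paths, spanning trees and bipartite perfect matchings, it remains NP-hard for $n^{1-\varepsilon}$ solutions.

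**Keywords** Robust optimization · $k$-Adaptability · Lattice reduction · Complexity

**Mathematics Subject Classification** 90C27 · 90C60 · 11H06

## 1 Introduction

Robust optimization evaluates a decision by its worst case over a set of scenarios. For a combinatorial problem with feasible set $X\subseteq\{0,1\}^n$ and a compact convex uncertainty set $U\subseteq\mathbb R^{n+1}$, this gives the min–max problem

$$\min_{x\in X}\ \max_{(c,c_0)\in U}\ c^\top x+c_0, \tag{M$^2$}$$

which is NP-hard for most classical choices of $X$ [21]. The $k$-adaptability approach [6, 19] lets the decision maker prepare $k$ solutions and choose among them after seeing the scenario. Buchheim and Kurtz [7] studied the resulting problem

$$\operatorname{opt}(k):=\min_{x^{(1)},\dots,x^{(k)}\in X}\ \max_{(c,c_0)\in U}\ \min_{i=1,\dots,k}\ c^\top x^{(i)}+c_0. \tag{M$^3$}$$

They found that this flexibility also removes the computational difficulty. Problem (M$^3$) is NP-hard for every fixed $k$, already for $X=\{0,1\}^n$. For $k=n+1$, Carathéodory's theorem turns it into a convex problem, which is tractable whenever linear optimization over $X$ and $U$ is.

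Much less is known between these extremes. Kurtz [22] gave approximation guarantees for $k$ close to $n$ or a fraction of $n$, with errors that depend on the magnitude of the costs. Chassein and Goerigk [8] analyzed two solutions under budgeted uncertainty, and Poss et al. [28] compared the complexity of $k$-adaptability with that of static and two-stage problems.

In this paper, we ask how much flexibility is needed to overcome the hardness of (M$^2$). Writing $\operatorname{val}(S)$ for the objective value of a set $S\subseteq X$ in (M$^3$), we consider the problem

$$\text{find } S\subseteq X \text{ with } |S|\le K \text{ and } \operatorname{val}(S)\le\operatorname{opt}(1). \tag{M$_K$}$$

For $K=1$ this is (M$^2$), and for $K=n+1$ it is solved in [7]. It asks only that the $K$ prepared solutions be no worse than the best single one. Every hardness result for it therefore applies to (M$^3$) with $k=K$.

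Our main result is that, for $X=\{0,1\}^n$ and polytopal $U$, the number of solutions needed corresponds to the logarithm of the approximation factor for the shortest vector problem (SVP) in lattices. A $\gamma$-approximation for SVP solves (M$_K$) with $K=2\log\gamma+O(\log n)$, so $K=O(n\log\log n/\log n)$ is achievable in polynomial time (Sect. 3). To our knowledge, no sublinear bound independent of the numbers defining $U$ was known. Conversely, a polynomial-time algorithm for (M$_K$) approximates SVP in dimension $m$ within $2^{O(K^2+K\log m)}$, where $K=K(16m^2)$. The exponent of $n$ in our bound is optimal unless learning with errors with subexponential modulus is easy (Sect. 4).

We also determine where NP-hardness ends. For $X=\{0,1\}^n$ the threshold is $(1\pm\varepsilon)\log n$, assuming NP $\ne$ coNP. For shortest paths, spanning trees and bipartite perfect matchings, the problem stays NP-hard up to $K=n^{1-\varepsilon}$ (Sect. 5). Finally, if the benchmark $\operatorname{opt}(1)$ is replaced by $\operatorname{opt}(2)$, even the unconstrained problem is NP-hard, under randomized reductions, up to $K=n^{1/2-\varepsilon}$ (Sect. 6).

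As in [7], scenarios may have entries of either sign and an uncertain constant, and we ask for exact solutions or for running times polynomial in the logarithm of the inverse accuracy. This matters for $X=\{0,1\}^n$, where simple rounding gives an additive error of $2^{-K}\sqrt n\max_{u\in U}\|u\|$.

Our algorithm adapts the flatness approach of Lenstra [24], replacing branching by a finer lattice. The closest earlier result is due to Dadush et al. [10]. In time $2^{O(n)}$, they find a point with denominator $5(n+1)$ in a convex body or show that the body has no integer point. Reductions from lattice problems to problems with small integer unknowns go back to Ajtai [1]; see also Hoberg et al. [20] for number balancing and Del Pia [11] for polytopes of Chvátal rank one. Our reductions must in addition cope with the arbitrary real weights of a convex combination. Earlier work related to Sects. 5 and 6 is discussed there.

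## 2 Preliminaries

Logarithms are binary. The functions $K(n)\le n+1$ and $\gamma(n)$ are integer-valued, non-decreasing and computable in time polynomial in $n$. Polytopes are rational and given by an inner or an outer description. All our hardness results use inner descriptions.

Let $f(x):=\max_{(c,c_0)\in U}c^\top x+c_0$. The minimax theorem gives the following reformulation.

**Lemma 1** [7, 19] *For every non-empty $S\subseteq X$ we have $\operatorname{val}(S)=\min_{x\in\operatorname{conv}(S)}f(x)$.*

If $U$ is a polytope, $\operatorname{val}(S)$ and optimal convex weights can thus be computed by linear programming. We often specify $U$ by writing $f$ as a maximum of finitely many affine functions. Then $U$ is the convex hull of their coefficient vectors.

Given a partition of $\{1,\dots,n\}$ into *groups*, a *selection* is a binary vector with exactly one entry $1$ in each group. The next lemma turns small denominators into few solutions.

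**Lemma 2** *The following convex combinations can be computed in polynomial time.*

(a) *Every $x\in[0,1]^n$ with $(2^K-1)x\in\mathbb Z^n$ is a convex combination of at most $K$ binary vectors.*

(b) *If all groups have size at most $q$, every point $x$ in the convex hull of the selections with $Dx\in\mathbb Z^n$, $D\in\mathbb N$, is a convex combination of at most $1+q\ln D$ selections.*

*Proof* For (a), write the entries of $(2^K-1)x$ in binary. For $j=0,\dots,K-1$, give weight $2^j/(2^K-1)$ to the vector of $j$th digits.

For (b), start with $Dx$. While the common group sum $R$ is positive, select a largest entry in each group and subtract $\lceil R/q\rceil$ times this selection. The vector stays non-negative and integral, and $R$ is multiplied by at most $1-1/q$. □

*Example 1* A good point with small denominator cannot be found by rounding a minimizer of $f$. Let $X=\{0,1\}^2$ and

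$$f(x)=\max\left\{\alpha\left|x_1-\tfrac{1}{2D}x_2\right|,\ 1-x_2\right\},\qquad\alpha\ge 2D.$$

Then $\operatorname{opt}(1)=1$, and the minimizer over the square is $(\frac1{2D},1)$. Rounding it to $\frac1D\mathbb Z^2$ gives the value $\alpha/(2D)$, which is unbounded as $\alpha$ grows.

For a positive definite $Q\in\mathbb Q^{d\times d}$, let $\|z\|_Q:=\sqrt{z^\top Qz}$, and let $\lambda_1(Q)\le\dots\le\lambda_d(Q)$ be the successive minima of $\mathbb Z^d$ in this norm. The theorems of Minkowski and Banaszczyk [4] state that

$$\lambda_1(Q)\le\sqrt d\,\det(Q)^{1/(2d)}\qquad\text{and}\qquad\lambda_1(Q)\,\lambda_d(Q^{-1})\le d. \tag{1}$$

A *$\gamma$-SVP oracle* returns $z\in\mathbb Z^d\setminus\{0\}$ with $\|z\|_Q\le\gamma\lambda_1(Q)$. Up to a factor $2$ in $\gamma$, we may equally assume that lattices are given by square rational bases: round the diagonal of an $LDL^\top$ decomposition of $Q$ to powers of $4$. For $2\le\beta\le d$, block reduction [31] combined with [26] achieves $\gamma=\beta^{O(d/\beta)}$ in deterministic time $2^{O(\beta)}$ times a polynomial.

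We use the shallow-cut ellipsoid method [16, Sect. 3.3] in the following form. Let $C\subseteq\mathbb R^d$, $d\ge2$, be a closed convex subset of a given ball, and let $\delta>0$. The method generates ellipsoids

$$E(Q,a):=\{y\mid\|y-a\|_{Q^{-1}}\le1\}\supseteq C$$

of polynomial encoding length. To proceed from $E(Q,a)$, it needs a rational $g\neq0$ with

$$g^\top y\le g^\top a+\tfrac1{d+1}\|g\|_Q\quad\text{for all }y\in C. \tag{2}$$

It reaches volume at most $\delta$ in time polynomial in $d$ and the encoding lengths of the ball, of $\delta$ and of the cuts.

Finally, we must control encoding lengths when passing to affine subspaces. Given $w\in\mathbb Q^{n+1}$, the decomposition of Frank and Tardos [14] computes in polynomial time integer vectors $v_1,\dots,v_r$ with the following properties. Their encoding lengths are bounded by a fixed polynomial in $n$, their span contains $w$, and every $z\in\{0,1\}^{n+1}$ orthogonal to $w$ is orthogonal to all $v_i$. Call an affine subspace of $\mathbb R^n$ *tame* if it is given by equations obeying this size bound.

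**Lemma 3** *Let $H$ be tame, and let a rational linear equation be given that fails at some point of $H$. In polynomial time we can compute a tame, possibly empty, subspace $H'\subsetneq H$ containing all binary points of $H$ that satisfy the equation.*

*Proof* Write the equation as $w^\top\binom x1=0$ and decompose $w$. Some equation $v_i^\top\binom x1=0$ fails at a point of $H$. Add it to the description of $H$. □

For tame $H$ of dimension $d$, the Hermite normal form either shows $H\cap\mathbb Z^n=\emptyset$ or yields a parametrization $H\cap\mathbb Z^n=x_0+B\mathbb Z^d$ of size polynomial in $n$ [16].

## 3 Polynomial-time algorithm for sublinear $K$

In this section, $X\subseteq\{0,1\}^n$ is any non-empty set given by a linear optimization oracle. We can then separate from $\operatorname{conv}(X)$ in oracle-polynomial time [16]. As in [7], we assume that $U$ lies in a ball of known radius $M$ around the origin, and that an oracle returns, for rational $x$ and $\delta>0$, a rational $(c,c_0)\in U$ of polynomial size with $c^\top x+c_0\ge f(x)-\delta$.

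**Theorem 1** *Assume that we also have a $\gamma$-SVP oracle for dimensions up to $n$. For every integer $D\ge2n^{5/2}\gamma^2$ and every rational $\varepsilon>0$, we can compute*

$$x\in\operatorname{conv}(X)\cap\tfrac1D\mathbb Z^n\quad\text{with}\quad f(x)\le\operatorname{opt}(1)+\varepsilon$$

*in oracle-polynomial time in $n$ and the encoding lengths of $D$, $M$ and $\varepsilon$. If $U$ is a polytope, we can achieve $f(x)\le\operatorname{opt}(1)$.*

The proof rests on an algorithmic form of the flatness theorem for ellipsoids.

**Lemma 4** *Given a positive definite $Q\in\mathbb Q^{d\times d}$ and $p\in\mathbb Q^d$, a $\gamma$-SVP oracle allows us to compute in polynomial time either*

(i) *$u\in\mathbb Z^d\setminus\{0\}$ with $\|u\|_Q<\frac12$, or*

(ii) *$z\in\mathbb Z^d$ with $\|z-p\|_{Q^{-1}}\le d^{3/2}\gamma^2$.*

*If $E(Q,0)$ has volume at most $(2\gamma d)^{-d}$, the outcome is* (i).

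*Proof* Let $u$ be the answer of the oracle for $Q$, and return it if $\|u\|_Q<\frac12$. The unit ball has volume at least $(2/\sqrt d)^d$. Under the volume assumption we thus have $\det(Q)^{1/(2d)}\le1/(4\gamma\sqrt d)$, and (1) gives $\|u\|_Q\le\frac14$.

If $\|u\|_Q\ge\frac12$, then $\lambda_1(Q)\ge1/(2\gamma)$ and hence $\lambda_d(Q^{-1})\le2d\gamma$. Work with the inner product given by $Q^{-1}$. For $i=1,\dots,d$, project $\mathbb Z^d$ orthogonally to $v_1,\dots,v_{i-1}$, call the oracle for the projected lattice, and lift its answer to $v_i\in\mathbb Z^d$. Among any $d$ independent lattice vectors, one has a non-zero projection. So all Gram–Schmidt vectors of $v_1,\dots,v_d$ have length at most $2d\gamma^2$. Size-reducing each $v_i$ against its predecessors keeps the encoding lengths polynomial. Babai's nearest plane algorithm [3] now finds an integer combination of the $v_i$ within distance $\frac12\sqrt d\cdot2d\gamma^2$ of $p$. □

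Fix a threshold $t$. To *test* a rational point $x$, we first check whether $x\in\operatorname{conv}(X)$. If so, we call the oracle for $U$ with accuracy $\varepsilon/2$ and check whether $c^\top x+c_0\le t$. A point passing both checks has $f(x)\le t+\varepsilon/2$. Otherwise we obtain an inequality that is violated by $x$ and valid for

$$P_t:=\{x\in\operatorname{conv}(X)\mid f(x)\le t\}.$$

**Algorithm 1** Search for a point with denominator $D$

Input: $X$, $U$, $D$, $\varepsilon$, $t$

Output: a point of $\frac1D\mathbb Z^n$ that passes the test, or the assertion $\operatorname{opt}(1)>t$

1. Set $H:=\mathbb R^n$.
2. If $H\cap\mathbb Z^n=\emptyset$, stop with the assertion. Otherwise write $H\cap\mathbb Z^n=x_0+B\mathbb Z^d$.
3. If $d\le1$, test the at most two binary points of $H$. Return one that passes, or stop with the assertion.
4. Run the shallow-cut method for $C:=\{y\mid x_0+By\in P_t\}$. For each ellipsoid $E(Q,a)$, apply Lemma 4 with $p=Da$.
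   - In case (i), let $\beta$ be an integer nearest to $u^\top a$. Update $H$ by applying Lemma 3 to the equation $u^\top y=\beta$, and go to Step 2.
   - In case (ii), test $x:=x_0+Bz/D$, and return it if it passes. Otherwise let $h$ be the normal of the violated inequality. If $B^\top h=0$, stop with the assertion. If not, continue with the cut $g:=B^\top h$.

*Proof (of Theorem 1)* We claim that $H$ always contains $X\cap P_t$. In case (i), every $y\in C$ satisfies $|u^\top(y-a)|\le\|u\|_Q<\frac12$, so every integer point of $C$ satisfies $u^\top y=\beta$. Since $B$ has full column rank and $u\ne0$, this can be written as a rational equation in $x=x_0+By$ that fails somewhere on $H$. The claim follows from Lemma 3. It shows that the assertions in Steps 2 and 3 are correct.

In case (ii), the tested point lies in $\frac1D\mathbb Z^n$, and

$$\|z/D-a\|_{Q^{-1}}\le d^{3/2}\gamma^2/D\le\tfrac1{d+1}.$$

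If the test fails, all $y\in C$ satisfy

$$g^\top y<g^\top z/D\le g^\top a+\tfrac1{d+1}\|g\|_Q.$$

For $g=0$ this shows $C=\emptyset$, so the assertion is correct. For $g\ne0$ it is a cut of the form (2).

The set $C$ lies in a ball whose radius has size polynomial in $n$. By Lemma 4, Step 4 ends at the latest when the volume falls to $(2\gamma d)^{-d}$. The dimension of $H$ drops each time we return to Step 2, and $H$ stays tame. Hence Algorithm 1 runs in oracle-polynomial time.

We have $|f|\le M(n+1)$ on $[0,1]^n$. Binary search therefore yields thresholds $t^-<t^+\le t^-+\varepsilon/2$ with $\operatorname{opt}(1)>t^-$, together with a point $x$ returned for $t^+$. This point satisfies $f(x)\le t^++\varepsilon/2<\operatorname{opt}(1)+\varepsilon$.

If $U$ is a polytope, the entries of each vertex have a common denominator of at most $2^\varphi$, with $\varphi$ polynomial in the input size. Two distinct values of $f$ on $\frac1D\mathbb Z^n$ then differ by more than

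$$\eta:=\tfrac12(D2^\varphi)^{-2}. \tag{3}$$

Choosing $\varepsilon=\eta$ gives $f(x)\le\operatorname{opt}(1)$. □

**Corollary 1** *Let $X=\{0,1\}^n$ and let $U$ be a polytope. With a $\gamma$-SVP oracle, Problem* (M$_K$) *can be solved in polynomial time for*

$$K=\left\lceil2\log\gamma+\tfrac52\log n\right\rceil+2.$$

*Without such an oracle, it can be solved in deterministic polynomial time for some $K=O(n\log\log n/\log n)$. The latter bound also holds for selections with groups of bounded size. For general convex $U$ as above, these statements hold up to an additive error $\varepsilon$, in time polynomial in $\log(1/\varepsilon)$.*

*Proof* Apply Theorem 1 with $D=2^K-1$, followed by Lemmas 2 and 1. Block reduction with $\beta=\lceil\log n\rceil$ runs in polynomial time and gives $\log\gamma=O(n\log\log n/\log n)$. □

Larger blocks trade time for solutions. For $X=\{0,1\}^n$ and $2\le\beta\le n$, we obtain $K=O(n\log\beta/\beta)$ in time $2^{O(\beta)}$ times a polynomial.

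## 4 Lattice hardness for intermediate $K$

We now show that lattice reduction cannot be avoided. Throughout this section, $X=\{0,1\}^n$ and $U$ is a polytope.

### 4.1 Shortest vectors

**Theorem 2** *If Problem* (M$_K$) *can be solved in polynomial time, then SVP in dimension $m$ can be approximated in polynomial time within a factor $2^{O(K^2+K\log m)}$, where $K=K(16m^2)$.*

Set

$$n:=16m^2,\qquad K:=K(n),\qquad\delta:=\frac1{16Kn^2},\qquad\Gamma:=4m\,2^{K^2}\delta^{-K}.$$

Call a lattice in $\mathbb Q^m$ *$\ell$-bounded* if it comes with a maximal linearly independent sequence of lattice vectors whose Gram–Schmidt vectors have length at most $\ell$. Such a sequence can be converted into a basis with the same property in polynomial time [25, Lemma 7.1]. The projection of an $\ell$-bounded lattice orthogonal to some of its vectors is again $\ell$-bounded: project the sequence and delete each vector that depends on its predecessors.

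**Lemma 5** *Assume that* (M$_K$) *can be solved in polynomial time. Given an $\ell$-bounded lattice $\Lambda\neq\{0\}$ in $\mathbb Q^m$, we can in polynomial time either find a non-zero vector of $\Lambda$ of length at most $\ell/2$, or correctly assert that all its non-zero vectors are longer than $\ell/\Gamma$.*

*Proof* Compute an LLL-reduced basis $b_1,\dots,b_r$ [23]. This does not increase the largest Gram–Schmidt length, so $\|b_i^*\|\le\ell$ for all $i$. If $\|b_1\|\le\ell/2$, we are done. Otherwise $\|b_i^*\|\ge2^{-m}\ell$ for all $i$. In this proof, *coordinates* refer to the basis $b_1^*,\dots,b_r^*$.

We first encode short lattice vectors by binary vectors. Let $J_i$ be the least integer with $2^{J_i}>\ell/\|b_i^*\|+n$. Then $J_i\le m+2+\log n$, and so $2\sum_iJ_i\le n$. For $0\le j<J_i$, let $g_{ij}\in\Lambda$ arise from $2^jb_i$ by size reduction against $b_{i-1},\dots,b_1$. Its $i$th coordinate is $2^j$, its earlier coordinates lie in $[-\frac12,\frac12]$, and its later coordinates vanish. Hence $\|g_{ij}\|\le2n\ell$, and the same bound holds for each $b_i$.

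For $h=1,\dots,r$, let $G_h$ have as columns all $g_{hj}$ and all $\pm g_{ij}$ with $i<h$, padded with zeros to $n$ columns. Put

$$w_h(x):=b_h+G_hx.$$

For binary $x$, this is a lattice vector of length at most $4n^2\ell$ whose $h$th coordinate is at least $1$.

Every $s\in\Lambda\setminus\{0\}$ with $\|s\|\le\ell$ equals $\pm w_h(x)$ for some $h$ and some binary $x$. To see this, let $h$ be the index of its last non-zero coordinate, which we may assume to be positive. The $h$th coordinate of $s-b_h$ is an integer in $[0,2^{J_h})$, so it can be cancelled by a subset of the $g_{hj}$. Continue with $i=h-1,\dots,1$. At stage $i$, the remainder lies in the lattice generated by $b_1,\dots,b_i$. Its $i$th coordinate is an integer of absolute value at most $\ell/\|b_i^*\|+(n+1)/2<2^{J_i}$, so it can be cancelled by a subset of the $\pm g_{ij}$.

For each $h$, solve (M$_K$) for $f(x)=\|w_h(x)\|_\infty$. Let $w^{(1)},\dots,w^{(K)}$ be the images of the solutions under $w_h$, repeated if necessary, and let $\alpha_1,\dots,\alpha_K$ be optimal convex weights. Simultaneous Diophantine approximation [23, Proposition 1.39] yields in polynomial time integers $p_1,\dots,p_K,q$ with

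$$|p_i-q\alpha_i|\le\delta\qquad\text{and}\qquad1\le q\le2^{K^2}\delta^{-K}.$$

As $K\delta<1$, the $p_i$ are non-negative and sum to $q$. The lattice vector $v_h:=\sum_ip_iw^{(i)}$ therefore has $h$th coordinate at least $q$, so it is non-zero.

Suppose that $\Lambda$ has a non-zero vector of length at most $\ell/\Gamma$. Then $\operatorname{opt}(1)\le\ell/\Gamma$ for some $h$, and for this $h$

$$\|v_h\|\le q\Big\|\sum_i\alpha_iw^{(i)}\Big\|+K\delta\cdot4n^2\ell\le\frac{q\sqrt m\,\ell}{\Gamma}+\frac\ell4\le\frac\ell2.$$

We thus return a vector $v_h$ of length at most $\ell/2$ if there is one, and make the assertion otherwise. □

*Proof (of Theorem 2)* Scale the given lattice to be integral, and choose $\ell$ such that it is $\ell$-bounded. We proceed in rounds. Each round starts with an $\ell$-bounded sublattice $L\neq\{0\}$ and records its first basis vector, which has length at most $\ell$.

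Within a round, we construct vectors $v_1,v_2,\dots$ of $L$. Given $v_1,\dots,v_j$, apply Lemma 5 to the projection of $L$ orthogonal to them. If it returns a vector, lift this vector to $v_{j+1}\in L$. Stop when the lemma makes its assertion or the projection is $\{0\}$.

The lattice $L':=L\cap\operatorname{span}(v_1,\dots,v_j)$ is then $(\ell/2)$-bounded. It contains every vector of $L$ of length at most $\ell/\Gamma$, since such a vector must project to zero. If $L'\ne\{0\}$, the next round starts with $L'$ and $\ell/2$.

No non-zero integral lattice is $\ell$-bounded for $\ell<1$, so the number of rounds is polynomial. After size reduction, all bases of the sublattices and all lifts consist of integer vectors of length at most $\sqrt m\,\ell$. Hence encoding lengths stay polynomial.

Let $s$ be a shortest non-zero vector of the given lattice, and consider the last round with $s\in L$. Since $s\notin L'$, we have $\|s\|>\ell/\Gamma$. The vector recorded in this round is thus shorter than $\Gamma\|s\|$. We output the shortest recorded vector. □

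Together with Corollary 1, this gives the following equivalence.

**Corollary 2** *For $X=\{0,1\}^n$ and polytopal $U$, Problem* (M$_K$) *is solvable in polynomial time for some $K=(\log n)^{O(1)}$ if and only if SVP in dimension $m$ can be approximated within $2^{(\log m)^{O(1)}}$ in polynomial time. The same holds for $K=n^{o(1)}$ and the factor $2^{m^{o(1)}}$.*

### 4.2 Learning with errors

Theorem 2 loses a polynomial in both $K$ and the dimension. The next reduction loses only logarithmic factors.

**Theorem 3** *Assume that* (M$_K$) *can be solved in polynomial time. There are an absolute constant $\kappa$ and a function $n=O(m\log m)$ with the following property. Let $K=K(n)\le m/2$ and $q\ge m^{\kappa K}$. Then there is a test, running in time polynomial in $m$ and $\log q$, that for every $A\in\mathbb Z_q^{m\times m}$*

(i) *accepts every $b\equiv As+e\pmod q$ with $s,e\in\{-m,\dots,m\}^m$, and*

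(ii) *accepts at most a fraction $2^{-m}$ of all $b\in\mathbb Z_q^m$.*

*Proof* Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$, and let $R$ be the least power of two exceeding $m^2+m+1$. Encode pairs $(s,r)\in\{-R,\dots,R-1\}^{2m}$ affinely by $n=2m\log(2R)$ binary variables. Solve (M$_K$) for

$$f=\|As-qr-b\|_\infty,$$

and accept if the resulting value is at most $m$. In case (i), we have $As+e-b=qr$ for an integer vector $r$ with $\|r\|_\infty<R$. Thus $\operatorname{opt}(1)\le m$ and the test accepts.

If $b$ is accepted, it lies within maximum-norm distance $m$ of a convex combination of $K$ vectors $As-qr$. These vectors have entries of absolute value at most $T:=(m+1)qR$. Rounding the weights down to multiples of $1/(KT)$ increases the distance by at most $1$. The number of accepted $b$ is therefore at most

$$(2R)^{2mK}(KT+1)^K(2m+3)^m\le\big(m^{O(K)}\sqrt q\,\big)^m.$$

This is at most $(q/2)^m$ if $\kappa$ is large enough. □

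Suppose that $K(n)\le n^{1-\varepsilon}$ is achievable for a fixed $\varepsilon\in(0,1)$. For large $m$, Theorem 3 then applies to primes $q$ with $\log q=\Theta(m^{1-\varepsilon/2})$. In the learning with errors problem, the secret may be assumed to follow the error distribution [2]. The test thus solves the decision version of this problem in polynomial time, for such moduli and Gaussian errors of width $\Theta(\sqrt m)$.

By the worst-case reductions of [27, 29], this would give a polynomial-time quantum algorithm approximating the length of a shortest lattice vector within $2^{O(m^{1-\varepsilon/2})}$. Unless such an algorithm exists, the exponent of $n$ in Corollary 1 is optimal.

## 5 NP-hardness for small $K$

In this section we prove two results. The first locates the end of NP-hardness for the unconstrained problem.

**Theorem 4** *Let $X=\{0,1\}^n$ and let $U$ be a polytope.*

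(a) *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish $\operatorname{opt}(1)=0$ from $\operatorname{opt}(\lfloor(1-\varepsilon)\log n\rfloor)>0$.*

(b) *There is a constant $\kappa$ such that, for $K\ge\log n+3\log\log(4n)+\kappa$, Problem* (M$_K$) *is not NP-hard under deterministic Turing reductions, unless* NP = coNP.

The second shows that, for classical constrained problems, the bound $n+1$ of [7] has the optimal exponent unless P = NP.

**Theorem 5** *Let $\varepsilon\in(0,1)$ be fixed, and let $U$ be a polytope. It is NP-hard to distinguish $\operatorname{opt}(1)=0$ from $\operatorname{opt}(\lfloor n^{1-\varepsilon}\rfloor)>0$ for each of the following feasible sets: selections, $s$–$t$ paths in an acyclic multigraph, spanning trees in a multigraph, and perfect matchings in a bipartite graph.*

### 5.1 Linear systems without sparse solutions

Both hardness statements follow from one lemma.

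**Lemma 6** *For every fixed $\varepsilon\in(0,1)$, a 3-CNF formula can be transformed in polynomial time into a partition of $\{1,\dots,n\}$ into groups and an integer system $Ax=b$ with the following properties.*

(i) *If the formula is satisfiable, some selection solves the system.*

(ii) *Otherwise, every solution in the convex hull of the selections has more than $n^{1-\varepsilon}$ positive entries in some group.*

Gaps of this size are known for sparse solutions of linear systems. Song obtained them for the nearest codeword problem, building on work of OpenAI (see [15]). Hair and Sahai [18] obtained them for the minimum distance over every field. We need the particular form above and give a direct proof, which is short because of non-negativity. Consistent tables of local values are a familiar device [5, 12, 18], and algebraic expansion is also used in [18].

*Proof* Fix a large integer $c$. Let the formula have $m\ge4c$ variables and no repeated clauses. Choose powers of two $h\in[m^c,2m^c)$ and $q\in[cmh,2cmh)$, and set $s:=h^c$. Identify an assignment $\sigma\in\mathbb F_2^m$ with the polynomial $p_\sigma=\sum_i\sigma_iY^{i-1}$. Let $\mathcal L$ consist of the following $\mathbb F_2$-linear maps on $\mathbb F_2^m$.

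- *Clause maps.* For each clause, take the restriction of $\sigma$ to its variables.
- *Identifiers.* Take $\sigma\mapsto p_\sigma(\theta)$ for all $\theta$ in a field of characteristic two and size between $ms^2$ and $2ms^2$. Two assignments collide for fewer than $m$ values of $\theta$. So on any set of fewer than $s$ assignments, some identifier is injective.
- *Output maps.* Compute an irreducible $E\in\mathbb F_q[Y]$ of degree $m$, which is possible in deterministic polynomial time in characteristic two. For $t\in\mathbb F_q$, take $g_t(\sigma):=\big((p_\sigma^{h^i}\bmod E)(t)\big)_{i=0}^{c-1}\in\mathbb F_q^c$.

The expander theorem of Guruswami et al. [17, Theorem 3.3] states that every set $S$ of at most $h^c$ assignments satisfies

$$\sum_{t\in\mathbb F_q}|g_t(S)|\ge\big(q-(m-1)(h-1)c\big)|S|\ge|S|. \tag{4}$$

*The basic system.* View each set $\tau\subseteq\mathcal L$ with $1\le|\tau|\le3$ as a linear map into the product of the target spaces of its members. We introduce a non-negative variable $\mu$ and, for each $\tau$ and each $a$ in this product, non-negative variables

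$$z^j_\tau(a)\quad(0\le j\le m)\qquad\text{and}\qquad y^j_\tau(a,\beta)\quad(1\le j\le m,\ \beta\in\{0,1\}).$$

They describe a mass $\mu$ of assignments that are read one bit at a time. Here $z^j_\tau$ records the value of $\tau$ after $j$ bits, and $y_\tau^j$ records its value after $j-1$ bits together with bit $j$. We impose the following linear equations.

1. $z^0_\tau(0)=\mu$, and $z^0_\tau(a)=0$ for $a\ne0$.
2. $z^{j-1}_\tau(a)=y^j_\tau(a,0)+y^j_\tau(a,1)$ and $z^j_\tau(a)=y^j_\tau(a,0)+y^j_\tau(a+\tau(e_j),1)$.
3. For $\tau'\subset\tau$, the table $y^j_{\tau'}(\cdot,\beta)$ is the marginal of $y^j_\tau(\cdot,\beta)$.
4. $z^m_{\{\ell\}}(a)=0$ if $\ell$ is a clause map and $a$ falsifies its clause.

The variables $z^j_{\{g_t\}}(a)$ with $j\ge1$ are called *outputs*. There are $o:=mq^{c+1}$ of them. They form $N:=mq$ *blocks*, indexed by $(j,t)$, and each block sums to $\mu$. For $\mu\in\{0,1\}$, a satisfying assignment yields a binary solution, by following its prefixes.

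We claim that the formula is satisfiable whenever the system has a solution with $\mu>0$ and fewer than $s$ positive outputs. Given such a solution, define

$$S_j:=\{\sigma\in\mathbb F_2^j\times\{0\}^{m-j}\mid z^j_\tau(\tau(\sigma))>0\text{ for all }|\tau|\le2\}.$$

We have $S_0=\{0\}$, and (4) gives $|S_j|<s$ for $j\geq1$. We show by induction on $j$ that

$$|\tau|\le2\ \text{ and }\ z^j_\tau(a)>0\quad\Longrightarrow\quad a\in\tau(S_j). \tag{5}$$

This is clear for $j=0$. For $j\ge1$, choose an identifier $\iota$ that is injective on $S_{j-1}$. Consider a positive entry $y^j_{\tau\cup\{\iota\}}(a',\beta)$ with $|\tau|\le2$. For each $\ell\in\tau$, Equations 2 and 3 and the induction hypothesis show that the restriction of $a'$ to $\{\iota,\ell\}$ comes from an element of $S_{j-1}$. These elements have the same value under $\iota$, so they coincide. Hence:

> ($*$) The whole of $a'$ comes from the unique $\sigma\in S_{j-1}$ whose value $\iota(\sigma)$ is the $\iota$-component of $a'$.

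Now let $z^j_\tau(a)>0$ with $|\tau|\le2$. By Equations 2 and 3 and ($*$), there are $\sigma\in S_{j-1}$ and $\beta$ with

$$a=\tau(\sigma+\beta e_j)\qquad\text{and}\qquad y^j_{\{\iota\}}(\iota(\sigma),\beta)>0.$$

For any $\tau'$ with $|\tau'|\le2$, the latter entry extends to a positive entry of $y^j_{\tau'\cup\{\iota\}}(\cdot,\beta)$. By ($*$), that entry also comes from $\sigma$. Thus $y^j_{\tau'}(\tau'(\sigma),\beta)>0$, and so $z^j_{\tau'}(\tau'(\sigma+\beta e_j))>0$. This shows $\sigma+\beta e_j\in S_j$ and proves (5).

Since $\mu>0$, (5) implies $S_m\ne\emptyset$. By Equation 4, every element of $S_m$ satisfies the formula. This proves the claim.

*Amplification.* Build a tree of copies of the basic system with $d$ levels. The root has $\mu=1$, and every output of a copy above the last level serves as the mass of a new copy. Group the $o^d$ outputs of the last level by the sequence of blocks leading to them. This gives $N^d$ groups, each with sum $1$. Every other variable forms a group of size two with a new complementary variable.

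A satisfying assignment yields a selection solving all equations. If the formula is unsatisfiable, every copy of positive mass has at least $s$ positive outputs. Then some group has at least $(s/N)^d$ positive entries.

It remains to fix the parameters. From $q\le m^{c+2}$ we get $s/N\ge m^{c^2-c-3}$ and $o\le m^{c^2+3c+3}$. Choose $c$ with

$$c^2-c-3>(1-\varepsilon)(c^2+3c+4).$$

The basic system has polynomial size, so $n\le m^{d_0}o^d$ for an integer $d_0$ depending only on $c$. For $d=d_0$ we obtain $n\le m^{d(c^2+3c+4)}$, and hence $(s/N)^d>n^{1-\varepsilon}$. □

By padding the formula, we may assume in the following that $n$ exceeds any given constant.

*Proof (of Theorem 5)* For selections, take $f(x)=\|Ax-b\|_\infty$. A convex combination of $K$ selections has at most $K$ positive entries in each group, so the result follows from Lemmas 1 and 6.

For paths and trees, represent each group by a bundle of parallel edges and join the bundles in series.

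For matchings, represent a group with items $1,\dots,p$ by nodes $u,v,l_1,\dots,l_p,r_1,\dots,r_p$ and edges $ur_i$, $r_il_i$ and $l_iv$. This bipartite graph has exactly $p$ perfect matchings, one through each edge $ur_i$. Identify that edge with item $i$, and give all other edges cost zero. The dimension triples, which is absorbed by applying Lemma 6 with $\varepsilon/2$. □

### 5.2 The threshold for the unconstrained problem

*Proof (of Theorem 4(a))* Order each group of Lemma 6, and replace $x$ by the vector $u$ of its partial sums within the groups. This is an invertible linear change of variables that maps selections to binary vectors. Let $f(u)$ be the largest violation of the conditions that $Ax=b$, that $x\ge0$, and that each group of $x$ sums to $1$. This is a non-negative maximum of polynomially many affine functions of $u$. For a satisfiable formula, $\operatorname{opt}(1)=0$.

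For an unsatisfiable formula, every $u$ with $f(u)=0$ has more than $n^{1-\varepsilon}$ distinct entries, because the partial sums increase at each positive entry of $x$. The entries of a convex combination of $K$ binary vectors are subset sums of its weights, so they take at most $2^K$ values. Hence $\operatorname{opt}(K)>0$ for $K\le(1-\varepsilon)\log n$. □

For part (b), we use the flatness theorem of Reis and Rothvoss [30]: every convex body in $\mathbb R^d$ without integer points has width $O(d\log^3(2d))$ along some non-zero integer vector. The idea of turning flatness into proofs of infeasibility is due to Cook et al. [9].

*Proof (of Theorem 4(b))* Choose $\kappa$ such that $D:=2^K-1$ exceeds the flatness bound for all $d\le n$. We show that every instance has a solution whose validity can be certified in polynomial time.

Let $x^*$ minimize $f$ over $[0,1]^n\cap\frac1D\mathbb Z^n$, and put $t:=f(x^*)-\eta$ with $\eta$ from (3). It suffices to certify that $P_t$ has no binary point. This implies $f(x^*)\le\operatorname{opt}(1)$, and Lemma 2(a) then turns $x^*$ into a solution of (M$_K$).

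The verifier maintains a tame subspace $H$ containing all binary points of $P_t$, starting with $H=\mathbb R^n$. It accepts if $H\cap\mathbb Z^n=\emptyset$. Otherwise it writes $H\cap\mathbb Z^n=x_0+B\mathbb Z^d$, and accepts if $C:=\{y\mid x_0+By\in P_t\}$ is empty. If $C$ is not empty, the verifier reads a vector $u\in\mathbb Z^d\setminus\{0\}$ from the certificate and checks by linear programming that the interval $u^\top C$ has length less than $1$. If this interval contains no integer, it accepts. If it contains the integer $\beta$, the verifier applies Lemma 3 to $u^\top y=\beta$ and repeats. This procedure is sound and has at most $n+1$ rounds.

A suitable $u$ always exists. By the choice of $t$, the set $DC$ has no integer point, so $d\ge1$ whenever $C\neq\emptyset$. The polytope $C$ is defined by inequalities of polynomial size. If it is not full-dimensional, take for $u$ the normal of a hyperplane of polynomial size containing it. Otherwise, flatness applied to $DC$ gives a vector $u$ along which $C$ has width less than $1$. This vector has polynomial size, since $C$ contains a ball whose radius has polynomial encoding length.

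Given a Turing reduction from SAT to (M$_K$), a nondeterministic machine can now guess all oracle answers together with their certificates. This places the complement of SAT in NP. □

## 6 NP-hardness for a benchmark of two solutions

Sections 3 and 5.2 rely on the benchmark being attained at an integer point. The value $\operatorname{opt}(2)$ involves one unknown real weight. We show that this already moves the threshold from logarithmic to polynomial.

**Theorem 6** *Let $\varepsilon\in(0,\frac12)$ be fixed. There is a randomized polynomial-time reduction from 3-SAT to instances with $X=\{0,1\}^n$ and a polytope $U$ with the following properties. Satisfiable formulas always give $\operatorname{opt}(2)=0$. Unsatisfiable formulas give $\operatorname{opt}(\lfloor n^{1/2-\varepsilon}\rfloor)>0$ with probability at least $\frac12$.*

The proof uses a classical perturbation argument for matrices of maximal rank; see Flanders [13].

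*Proof* Take the system of Lemma 6, and denote its number of variables by $\nu$. Set $n:=\nu^2+2\nu$ and $K:=\lfloor\nu^{1-\varepsilon}\rfloor$. For large $\nu$ we have $K\ge n^{1/2-\varepsilon}$. Choose the entries of $\theta\in\mathbb Q^\nu$ independently and uniformly from $2^{(n+1)K}$ equally spaced values in $(0,1/\nu]$.

The variables are $x,x'\in[0,1]^\nu$ and a matrix $W\in[0,1]^{\nu\times\nu}$. Let $f$ be the largest absolute violation of the following equations:

- $Ax=b$, and each group of $x$ sums to $1$;
- $W_{ii}=x_i$, and $W_{ij}=0$ for distinct $i,j$ in the same group;
- $x'=W\theta$.

If a selection $x$ solves $Ax=b$, then $f$ vanishes at $(x,W,x')=(x,xx^\top,\rho x)$, where $\rho=x^\top\theta\in[0,1]$. This point is a convex combination of the binary points $(x,xx^\top,0)$ and $(x,xx^\top,x)$. Thus $\operatorname{opt}(2)=0$.

Now let the formula be unsatisfiable. For a $K$-tuple of binary points $(x^{(i)},W^{(i)},x'^{(i)})$, let $F(\zeta)$ be the matrix with columns $W^{(i)}\zeta-x'^{(i)}$, and let $r\le K$ be its maximal rank over $\zeta\in\mathbb R^\nu$. Its minors have degree at most $K$. By the Schwartz–Zippel lemma, $\operatorname{rank}F(\theta)<r$ has probability at most $K2^{-(n+1)K}$. There are $2^{nK}$ tuples, so with probability at least $\frac12$ the rank at $\theta$ is maximal for all of them. Assume that this is the case.

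Suppose that $f$ vanishes at a convex combination $(x,W,x')$ of some tuple, with weight vector $\alpha$. Then $F(\theta)\alpha=0$, and so

$$F(\theta+\delta\zeta)\,\alpha=\delta\,W\zeta\qquad\text{for all }\zeta\in\mathbb R^\nu,\ \delta\in\mathbb R.$$

Fix $r$ independent columns of $F(\theta)$. If $W\zeta$ were outside their span, it would remain independent of the corresponding columns of $F(\theta+\delta\zeta)$ for small $\delta\ne0$. That matrix would then have rank greater than $r$, which is impossible. Hence the image of $W$ lies in the image of $F(\theta)$, and $\operatorname{rank}W\le K$.

On the other hand, Lemma 6 shows that $W$ has a diagonal submatrix with more than $K$ positive diagonal entries. This contradiction proves $\operatorname{opt}(K)>0$. □

Since $\operatorname{opt}(k)\le\operatorname{opt}(2)$ for $k\ge2$, we obtain

**Corollary 3** *Let $X=\{0,1\}^n$, let $U$ be a polytope, and fix $k\ge2$ and $\varepsilon\in(0,\frac12)$. Unless* NP $\subseteq$ coRP, *no polynomial-time algorithm computes, for all large $n$, a set of at most $n^{1/2-\varepsilon}$ solutions with value at most $\operatorname{opt}(k)$.*

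It remains open whether $o(n)$ efficiently computable solutions can match $\operatorname{opt}(2)$ for the unconstrained problem, or $\operatorname{opt}(1)$ for the problems of Theorem 5.
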